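# The Least Pareto-Favorable Exchange Economy under Volume Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2021) orders preference profiles by the rankings that individuals obtain on the Pareto frontier, and asks how the theory extends to divisible goods. We determine the extremal profiles of exchange economies with any finite numbers of individuals and goods, when preferences are private and continuous and a bundle is ranked by the volume of the bundles preferred to it. Neither convexity nor monotonicity is assumed. Every profile has a weakly more favorable frontier of rankings than the profile in which everyone regards the goods, measured in shares of total supply, as one-for-one perfect substitutes. With at least three individuals this is the only minimal profile, and we bound from below the gain from departing from it. The proof rests on a sharp inequality of Brunn–Minkowski type for sumsets truncated to the cube.

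## 1 Introduction

Some configurations of tastes make scarcity easier to live with than others. Gao (2021) formalizes this without comparing utilities across people: one profile is *more Pareto-favorable* than another if its Pareto frontier offers everyone better positions in their own rankings. When each individual receives one indivisible object, he shows that the worst profiles are those in which everyone agrees on the top objects and their order. For divisible goods he compares two particular profiles with two individuals and two goods. The general continuous case, together with the role of a numeraire, is the first open direction in his conclusion.

This paper identifies the worst profile for divisible goods. There are $N\ge2$ individuals and one unit of each of $d$ goods. Each individual has a continuous preference over her own bundle in $Q=[0,1]^d$. Her ranking of a bundle is the volume of the bundles she strictly prefers to it, so that smaller is better. Write
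$$s(z)=z_1+\dots+z_d,\qquad F_d(t)=\operatorname{vol}\{z\in Q:s(z)\le t\}.$$
In the *money profile* $\underline u$, everyone has utility $s$. Its efficient ranking vectors are $(1-F_d(t_i))_i$, where $t_i\ge0$ and $\sum_i t_i=d$.

Our main result is that every profile can match or improve each of these vectors, and that $\underline u$ is a lower bound for Gao's order on frontiers of ranking vectors. For $N\ge3$, no other preference profile is minimal. We make four comments on this result and on related work.

First, the theorem determines all worst-case ranking guarantees. Given $r\in[0,1]^N$, every profile admits an allocation with rankings at most $r$ if and only if
$$\sum_i F_d^{-1}(1-r_i)\le d. \tag{1}$$
Complementarities, nonconvexities, satiation and bads never make matters worse than perfect substitution does.

Second, the comparison has intermediate and quantitative forms. Rearranging everyone's preferences so that some block of goods becomes perfect substitutes never improves the attainable rankings (Theorem 3). A block consisting of one good plays the role of a numeraire. For $N\ge3$, the gain over $\underline u$ is at least linear in the disagreement between any two individuals, and at least quadratic in any individual's distance from $s$ (Theorem 4).

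Third, measuring contour sets is a classical way to represent preferences (Neuefeind, 1972), and ordinal guarantees are studied in fair division. Bogomolnaia and Moulin (2023) give guarantees for nonconvex and nonmonotone preferences, stated in terms of partitions. Babichenko, Feldman, Holzman and Narayan (2024) rank a bundle of indivisible goods against one's share in a random allocation; see also Jain, Mizgerd and Ravichandran (2026). We rank against all bundles, as in Gao's model of private preferences, and for $N\ge3$ the two benchmarks differ. For strictly increasing convex preferences and $t_i\le d/2$, the guarantee $1-F_d(t_i)$ follows from a supporting hyperplane at the proportional allocation and the peakedness theorem of Proschan (1965). Without convexity that allocation can fail.

Lastly, the result is geometric. Put $c_d(A)=F_d^{-1}(1-\operatorname{vol}A)$. We prove that all compact $A,B\subseteq Q$ satisfy
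$$c_d\big((A+B)\cap Q\big)\le c_d(A)+c_d(B). \tag{2}$$
To our knowledge this inequality is new. It implies that $\{s>d/N\}$ is a largest Borel subset of the cube containing no $N$ points, repetitions allowed, that sum to $(1,\dots,1)$. This is a continuous counterpart of the theorem of Kleitman (1968) on families without $N$ disjoint sets, a problem in which divisibility matters (see Kupavskii and Sokolov, 2026). Bollobás and Leader (1996) study truncated sums of down-sets in grids.

The closest recent work is that of Lepsveridze and Sun (2026) and Keevash and Lim (2026), who determine the largest volume of a sum-free subset of the cube. They average a one-dimensional inequality over random vectors with constant sum, and we use the same device in one case of our planar lemma. Inequality (2) concerns different sets and is sharp for every pair of volumes for which the right side is below $d$. We pass from the plane to higher dimensions by compression, following the method of Ehrhard (1983) and Bollobás and Leader (1991).

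Section 2 gives an example. Section 3 contains the model, the extremal elements and the intermediate transitions. Section 4 quantifies the gains from diversity, Section 5 returns to indivisible goods, and Section 6 concludes. Proofs are in the Appendix.

## 2 A Three-Individual Two-Good Example

Let $N=3$ and $d=2$, so that $F_2(t)=t^2/2$ for $t\le1$. Consider four profiles in which all individuals have the same utility.

| Common utility | Allocation | Ranking vector |
|---|---|---|
| $\min(z_1,z_2)$ | equal division | $(4/9,\,4/9,\,4/9)$ |
| $z_1$ | equal division | $(2/3,\,2/3,\,2/3)$ |
| $\max(z_1,z_2)$ | $(\frac12,0),(\frac12,0),(0,1)$ | $(3/4,\,3/4,\,0)$ |
| $z_1+z_2$ | equal division | $(7/9,\,7/9,\,7/9)$ |

In the last profile every allocation leaves someone with $z_1+z_2\le2/3$, and hence with ranking at least $7/9$. Unanimous profiles are therefore not all equivalent, in contrast with the assignment of single objects.

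Our theorem says that any three continuous preferences admit an allocation with all rankings at most $7/9$. Equal division does not prove this, since under $\max(z_1,z_2)$ it has ranking $8/9$.

The reason is an averaging argument. Suppose each individual rejects a set of bundles of area less than $2/9$. Divide good 1 at random, so that each share is uniform on $[0,2/3]$. Given her share of good 1, an individual rejects a set of quantities of good 2 whose expected length is less than $(2/9)/(2/3)=1/3$. For some division of good 1, the three lengths thus total less than one. By Lemma 1 below, good 2 can then be divided to everyone's satisfaction.

## 3 Private Preferences on Continuous Allocation Space

### 3.1 Setup and Definition

Fix $N\ge2$ and $d\ge1$. Write $\lambda$ for Lebesgue measure in the relevant dimension, $\mathbf 1=(1,\dots,1)$, and $s$ for the sum of the coordinates of any vector. The allocations are
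$$X=\Big\{x=(x_1,\dots,x_N)\in Q^N:\ \sum_i x_i=\mathbf 1\Big\}.$$
A *profile* is a list $u=(u_1,\dots,u_N)$ of continuous functions $u_i:Q\to\mathbb R$. Define
$$R(u_i,z)=\lambda\{y\in Q:u_i(y)>u_i(z)\},\qquad R(u,x)=\big(R(u_i,x_i)\big)_i .$$
Let $PE(u)$ be the set of Pareto efficient allocations, and let $\mathcal F(u)=\{R(u,x):x\in PE(u)\}$.

**Definition 1** (after Gao, 2021). We write $u\trianglerighteq v$ if there is an onto map $\psi:\mathcal F(v)\to\mathcal F(u)$ with $\psi(r)\le r$ for all $r\in\mathcal F(v)$.

The relation is reflexive and transitive. A profile $u$ is *minimal* if $u\trianglerighteq v$ implies $v\trianglerighteq u$, and a *lower bound* if $v\trianglerighteq u$ for all $v$. Maximal profiles and upper bounds are defined symmetrically.

The function $F_d$ is a continuous increasing bijection from $[0,d]$ to $[0,1]$, and $F_d(d-t)=1-F_d(t)$. We may therefore express rankings through the *money equivalent*
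$$m_i(z)=F_d^{-1}\big(1-R(u_i,z)\big).$$
This is the total quantity of goods that someone with utility $s$ needs in order to obtain the ranking $R(u_i,z)$. Put
$$T=\Big\{t\in\mathbb R_+^N:\sum_i t_i=d\Big\}.$$
Under $\underline u=(s,\dots,s)$, every allocation is efficient and the vectors of money equivalents fill $T$.

**Remark 1** (About the Use of Volume). Gao's continuous example rescales utility affinely to $[0,1]$, which gives an index that depends on the utility representation. Volume is the analogue of his counting rank among an individual's own possible assignments. It depends neither on the representation nor, once normalized, on the units of the goods.

### 3.2 Extremal Elements

**Theorem 1** (Extremal Elements under $\trianglerighteq$). *Consider all profiles of continuous private preferences.*

*(a) A profile is maximal if and only if some allocation gives every individual a favorite bundle in $Q$. Such profiles are upper bounds.*

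*(b) The money profile $\underline u$ is a lower bound. For every profile $u$ and every $t\in T$, some $x\in PE(u)$ has $m_i(x_i)\ge t_i$ for all $i$. Every $x\in PE(u)$ satisfies $\sum_i m_i(x_i)\ge d$.*

*(c) If $N\ge3$, then $u$ is minimal if and only if every $u_i$ represents the same preference as $s$.*

*(d) If $N=2$, then $u$ is minimal if and only if $u_1(z)$ and $-u_2(\mathbf 1-z)$ represent the same preference and its indifference sets have volume zero.*

Part (b) shows that (1) is sufficient, and the profile $\underline u$ shows that it is necessary.

Parts (c) and (d) separate bilateral from multilateral exchange. With two individuals, exact opposition can take many forms, such as $u_1=\min_j z_j$ and $u_2=\max_j z_j$. A third individual leaves only one minimal profile.

**Remark 2** (About Two Conventions). Parts (a)–(c) hold with the same proofs if goods may be discarded. Also, Definition 1 identifies allocations between which everyone is indifferent, whereas Gao's map acts on the allocations themselves. When each $u_i$ is strictly increasing in every good, the map in (b) can be taken from $PE(\underline u)$ onto $PE(u)$; see Appendix A.9.

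Part (b) comes from a statement about sets of acceptable bundles. Call $A_1,\dots,A_N\subseteq Q$ *compatible* if some $x\in X$ has $x_i\in A_i$ for all $i$. Recall that $c_d(A)=F_d^{-1}(1-\lambda(A))$, so $A$ has the same volume as $\{s>c_d(A)\}$.

**Theorem 2** (Division of the Cube).

*(a) Borel sets $A_1,\dots,A_N\subseteq Q$ with $\sum_i c_d(A_i)<d$ are compatible.*

*(b) Nonempty compact sets $A_1,\dots,A_N\subseteq Q$ with $\sum_i c_d(A_i)\le d$ are compatible.*

*(c) Inequality (2) holds for all compact $A,B\subseteq Q$.*

The theorem is sharp at every $t\in T$, since the sets $\{s>t_i\}$ are incompatible. Likewise, equality holds in (2) for $A=\{s\ge a\}$ and $B=\{s\ge b\}$ whenever $a,b\ge0$ and $a+b\le d$.

### 3.3 Intermediate Transitions

We prove Theorem 2 by moving arbitrary sets toward half-spaces while keeping them incompatible. It suffices to treat three sets. Let $(S_k)$ denote the statement that every incompatible triple of Borel subsets of $[0,1]^k$ satisfies $\sum_{i=1}^3c_k(A_i)\ge k$.

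**Lemma 1** (One Good). *$(S_1)$ holds.*

Let $J$ be a block of $k\ge1$ goods, and write $z=(z_J,z_{-J})$. For a Borel set $A\subseteq Q$, let $A[z_{-J}]\subseteq[0,1]^k$ be its section at $z_{-J}$, and define
$$C_JA=\big\{z\in Q:\ s(z_J)>c_k(A[z_{-J}])\big\}.$$
Thus $C_J$ replaces each section by a half-space of equal volume. Call $A$ an *up-set* if $z\in A$ and $z\le y\in Q$ imply $y\in A$.

**Lemma 2** (Compression).

*(i) $C_JA$ is Borel and has the same volume as $A$. If $A$ is an up-set, so is $C_JA$. The set $C_{\{d\}}\cdots C_{\{1\}}A$ is always an up-set.*

*(ii) $\int_{C_JA}s\ge\int_As$, with equality only if $C_JA=A$ up to a null set.*

*(iii) If $(S_k)$ holds, then $C_J$ takes incompatible triples to incompatible triples.*

**Lemma 3** (Two Goods). *$(S_2)$ holds.*

The proof has two cases. When no threshold exceeds one, we use the averaging argument of Section 2. Otherwise, the other two individuals share proportionally whatever the most demanding individual leaves.

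**Lemma 4** (Many Goods). *$(S_d)$ holds for all $d\ge3$.*

Here we choose a counterexample that no compression of two goods can change. Its sets must be diagonal half-spaces, and for those proportional division works.

The same operation can be applied to preferences. For a continuous $f:[0,1]^k\to\mathbb R$ with range $I$, put
$$H_f(v)=\lambda\{f\le v\},\qquad q_f(p)=\min\{v\in I:H_f(v)\ge p\}\quad(0\le p\le1).$$
Define the *monetization* of the block $J$ by
$$u_i^J(z)=q_{u_i(\cdot,\,z_{-J})}\big(F_k(s(z_J))\big).$$
Given the other goods, the distribution of utility is unchanged. The goods in $J$ now matter only through their total, and more is weakly better.

**Theorem 3** (Monetization). *For every profile $u$ and nonempty block $J$, the functions $u_i^J$ are continuous, and the following hold.*

*(a) For every $x\in X$ there is $y\in X$, agreeing with $x$ outside $J$, such that $u_i(y_i)\ge u_i^J(x_i)$ for all $i$ and $R(u,y)\le R(u^J,x)$.*

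*(b) If each $u_i$ is strictly increasing in every good, then $u\trianglerighteq u^J\trianglerighteq u^K$ whenever $J\subseteq K$.*

For strictly increasing preferences, adding one good at a time to $J$ thus gives a descending chain from $u$ to the money profile.

## 4 Gains from Diversity

We measure how far a frontier extends beyond that of $\underline u$ by
$$G(u)=\sup_{x\in X}\sum_i m_i(x_i)-d.$$
Every allocation is weakly dominated by an efficient one. Hence $G(u)$ depends only on $\mathcal F(u)$, and $u\trianglerighteq v$ implies $G(u)\ge G(v)$.

**Theorem 4** (Quantitative Uniqueness). *Let $N\ge3$. For every profile $u$ and all individuals $i,j$,*
$$\text{(a)}\quad G(u)\ge\frac{\sqrt d}{3}\int_Q\big|R(u_i,z)-R(u_j,z)\big|\,dz,$$
$$\text{(b)}\quad G(u)\ge\frac{\sqrt d}{23}\int_Q\big(R(u_i,z)-R(s,z)\big)^2\,dz.$$

Part (a) gives a quantitative form to Gao's case for diversity. Part (b) applies even to unanimous profiles and yields Theorem 1(c).

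The order $\sqrt d$ is optimal in both parts. Starting from $\underline u$, flatten one individual's utility on the band $d/2\le s\le(d+\sqrt d)/2$, keeping it continuous and strictly increasing in $s$ elsewhere. Then $G\le\sqrt d/2$. The two integrals equal $\beta^2/2$ and $\beta^3/3$, where the volume $\beta$ of the band has a positive limit as $d\to\infty$ by the central limit theorem.

## 5 An Application to Discrete Allocation Space

Suppose good $j$ comes in $k_j\ge1$ indivisible units, which may be left unassigned. Each individual has a complete and transitive preference $P_i$ on the $M=\prod_j(k_j+1)$ possible bundles. Let $R^{\#}(P_i,b)=1+\#\{b':b'\succ_{P_i}b\}$ be the counting rank.

**Corollary 1.** *For every such profile and every $t\in T$, some feasible allocation $(b_i)$ satisfies*
$$R^{\#}(P_i,b_i)\le1+M\big(1-F_d(t_i)\big)\quad\text{for all }i.$$

For fixed $N$ and $d$, this is asymptotically sharp as $\min_jk_j\to\infty$. Under the common utility $v(b)=\sum_jb_j/k_j$, utilities total at most $d$, and $R^{\#}/M-(1-F_d(v(b)))$ tends to zero uniformly in $b$.

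## 6 Conclusion

With continuous private preferences and volume rankings, exchange economies have a least Pareto-favorable profile, and with three or more individuals it is unique. Agreement among individuals does not suffice to reach it. They must also agree that the goods are interchangeable.

We have not treated individual endowments or preferences over other people's bundles. We also make no claim about the order obtained by ranking an allocation among all complete allocations, which weights bundles differently when $N\ge3$.

## A Main Proofs

### A.1 Proof of Lemma 1

Let $\delta_i=c_1(A_i)=1-\lambda(A_i)$, and suppose $\delta_1+\delta_2+\delta_3<1$. The interval $[0,1-\delta_1-\delta_2)$ is longer than $\delta_3$, so it contains some $a_3\in A_3$. Put $\ell=1-a_3>\delta_1+\delta_2$.

The points $a\in[0,\ell]$ with $a\notin A_1$ or $\ell-a\notin A_2$ have measure at most $\delta_1+\delta_2$. Any other point of $[0,\ell]$ gives an allocation $(a,\ell-a,a_3)\in A_1\times A_2\times A_3$. ∎

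### A.2 Proof of Lemma 2

(i) Measurability and equality of volumes follow from Fubini's theorem. The set $C_JA$ is closed upward in each coordinate of $J$. If $A$ is closed upward in a coordinate $j\notin J$, its sections grow with $z_j$ and their thresholds fall. Then $C_JA$ is also closed upward in coordinate $j$. Both claims about up-sets follow.

(ii) The sections of $A$ and $C_JA$ have equal volumes, so we may subtract any bounded measurable function of $z_{-J}$ from the integrand. Thus
$$\int_{C_JA}s-\int_As=\int_Q(1_{C_JA}-1_A)(z)\,\big(s(z_J)-c_k(A[z_{-J}])\big)\,dz .$$
The last integrand is nonnegative, and it is positive almost everywhere on the symmetric difference of the two sets.

(iii) Suppose $x_i\in C_JA_i$ and $x_1+x_2+x_3=\mathbf 1$. Then
$$\sum_i c_k(A_i[x_{i,-J}])<\sum_i s(x_{i,J})=k.$$
By $(S_k)$ there are $y_i\in A_i[x_{i,-J}]$ summing to the all-ones vector of $\mathbb R^k$. The bundles $(y_i,x_{i,-J})\in A_i$ sum to $\mathbf 1$, so the original triple is compatible. ∎

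### A.3 Proof of Lemma 3

Suppose $A_1,A_2,A_3\subseteq[0,1]^2$ are incompatible and $\sum_i c_2(A_i)<2$. By Lemmas 1 and 2 we may assume that they are up-sets. Choose $t_i>c_2(A_i)$ with $\sum_i t_i=2$, and put
$$\delta_i=1-\lambda(A_i)<F_2(t_i).$$

*Case 1: all $t_i\le1$.* We use the sphere coupling familiar from the Colonel Blotto game (Gross and Wagner, 1950). The $t_i$ satisfy the triangle inequalities, so there are $v_i\in\mathbb R^3$ with $\|v_i\|=t_i$ and $v_1+v_2+v_3=0$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^3$, and put
$$\xi_i=\tfrac12\big(t_i+\langle v_i,\theta\rangle\big).$$
By Archimedes' theorem, $\xi_i$ is uniform on $[0,t_i]$. Moreover $\xi_1+\xi_2+\xi_3=1$.

Let $f_i(a)=\lambda\{b\in[0,1]:(a,b)\notin A_i\}$. The sections of the three sets at $\xi_1,\xi_2,\xi_3$ are incompatible, so $\sum_i f_i(\xi_i)\ge1$ by Lemma 1. Taking expectations and using $\delta_i<t_i^2/2$ gives
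$$1\le\sum_i\frac1{t_i}\int_0^{t_i}f_i\le\sum_i\frac{\delta_i}{t_i}<\sum_i\frac{t_i}2=1,$$
a contradiction.

*Case 2: some $t_i>1$, say $t_3$.* Then $t_1+t_2<1$. The set $D=\mathbf 1-A_3\subseteq Q$ satisfies
$$\lambda(D)>1-F_2(t_3)=\tfrac12(t_1+t_2)^2. \tag{3}$$
We argue as in the dual Brunn–Minkowski inequality (Lutwak, 1975). For a unit vector $\omega\in\mathbb R^2_+$ and $i=1,2$, let
$$\rho_i(\omega)=\lambda\{r\ge0:r\omega\in Q\setminus A_i\}.$$
Since $A_i$ is an up-set, the set in braces is an initial interval, possibly empty. Polar coordinates give $\int\rho_i^2\,d\omega=2\delta_i<t_i^2$.

If $r\omega\in D$, then $r\le\rho_1(\omega)+\rho_2(\omega)$. Otherwise we could write $r=r_1+r_2$ with $r_i>\rho_i(\omega)$. The bundles $r_1\omega$, $r_2\omega$ and $\mathbf 1-r\omega$ would then lie in $A_1$, $A_2$ and $A_3$. Hence, by Minkowski's inequality,
$$\lambda(D)\le\frac12\int(\rho_1+\rho_2)^2\,d\omega<\frac12(t_1+t_2)^2,$$
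contradicting (3). ∎

### A.4 Proof of Lemma 4

Suppose an incompatible triple has thresholds $\tau_i=c_d(A_i)$ with $\sum_i\tau_i<d$. Let $\mathcal U$ be the class of incompatible triples of Borel up-sets with these thresholds. It is nonempty by Lemmas 1 and 2.

*Step 1: $\Phi=\sum_i\int_{A_i}s$ attains its maximum on $\mathcal U$.* Divide $[0,1)^d$ into $n^d$ equal half-open cubes. Group them into chains under translation by $\mathbf 1/n$; there are at most $dn^{d-1}$ chains. An up-set that meets a cube contains all later cubes of its chain, so it splits at most one cube per chain. It therefore differs from a union of cubes by volume at most $d/n$. Thus the indicators of Borel up-sets form a totally bounded subset of $L^1(Q)$.

Take a maximizing sequence $(A_1^n,A_2^n,A_3^n)$, and pass to a subsequence along which all three indicators converge almost everywhere. Put
$$A_i=\bigcup_{l}\bigcap_{n\ge l}A_i^n.$$
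These are Borel up-sets. By dominated convergence they have the prescribed volumes and attain the supremum of $\Phi$. They are incompatible, because any point of $A_1\times A_2\times A_3$ lies in $A_1^n\times A_2^n\times A_3^n$ for large $n$.

*Step 2: each $A_i$ equals $\{s>\tau_i\}$ up to a null set.* Let $J=\{j,l\}$ be any pair of goods. By Lemmas 2 and 3, the triple $(C_JA_i)_i$ lies in $\mathcal U$. Maximality and Lemma 2(ii) give $A_i=C_JA_i$ up to a null set. So $1_{A_i}$ agrees almost everywhere on $Q$ with a function of $(z_j+z_l,z_{-J})$.

Let $g_\varepsilon$ be the convolution of $1_{A_i}$ with a standard nonnegative mollifier supported in $[-\varepsilon,\varepsilon]^d$. On the convex set $(\varepsilon,1-\varepsilon)^d$, we have $\partial_jg_\varepsilon=\partial_lg_\varepsilon$ for all $j,l$. These derivatives are nonnegative because $A_i$ is an up-set. Integrating along segments shows that $g_\varepsilon(y)\le g_\varepsilon(z)$ there whenever $s(y)\le s(z)$.

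Letting $\varepsilon\to0$ gives $1_{A_i}(y)\le1_{A_i}(z)$ for all interior Lebesgue points with $s(y)\le s(z)$. Hence $A_i$ is, up to a null set, of the form $\{s>\tau\}$ with $\tau\in[0,d]$. Its volume forces $\tau=\tau_i$.

*Step 3: contradiction.* Choose $t_i>\tau_i$ with $\sum_i t_i=d$, and put $x_i=(t_i/d)\mathbf 1$. The set $\{y\in Q:y\le x_i,\ s(y)>\tau_i\}$ has positive volume, so it meets $A_i$. Since $A_i$ is an up-set, $x_i\in A_i$. But $x_1+x_2+x_3=\mathbf 1$. ∎

### A.5 Proof of Theorem 2

(c) Let $D=(A+B)\cap Q$ and $C=\mathbf 1-(Q\setminus D)$. The triple $(A,B,C)$ is incompatible, and $c_d(C)=d-c_d(D)$ by the symmetry of $F_d$. Now $(S_d)$ gives (2).

(a) By inner regularity and the continuity of $F_d^{-1}$, we may assume that the sets are compact. Let $D=(A_1+\dots+A_{N-1})\cap Q$. Iterating (c) gives
$$c_d(D)\le\sum_{i<N}c_d(A_i)<d-c_d(A_N).$$
Hence $\lambda(D)+\lambda(A_N)>1$, and $D$ meets $\mathbf 1-A_N$.

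(b) Suppose the sets are incompatible. By compactness, their closed $\varepsilon$-neighborhoods in $Q$ are incompatible for small $\varepsilon>0$. Some $A_i$ differs from $Q$. Since $Q$ is connected, the relatively open set $\{z\in Q:0<\operatorname{dist}(z,A_i)<\varepsilon\}$ is nonempty, so it has positive volume. The thresholds of the neighborhoods therefore total less than $d$, contradicting (a). ∎

### A.6 Two Auxiliary Lemmas

**Lemma 5.** *Let $f:[0,1]^k\to\mathbb R$ be continuous with range $I$.*

*(i) $H_f$ is strictly increasing on $I$, and $q_f$ is continuous. If all level sets of $f$ are null, then $H_f$ is continuous and $q_f$ is its inverse.*

*(ii) For $p\in[0,1]$, the set $\{H_f\circ f\ge p\}=\{f\ge q_f(p)\}$ is nonempty and compact, with volume at least $1-p$.*

*Proof.* (i) For $v<v'$ in $I$, the set $\{v<f<v'\}$ is nonempty and relatively open, so $H_f(v)<H_f(v')$. Thus $q_f(H_f(v))=v$. The nondecreasing function $q_f$ therefore maps onto $I$ and is continuous. If the level sets are null, $H_f$ has no jumps and maps $I$ onto $[0,1]$.

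(ii) The identity follows from the definition of $q_f$. Every $v<q_f(p)$ has $H_f(v)\le p$, so $\lambda\{f<q_f(p)\}\le p$. ∎

Since $m_i=F_d^{-1}\circ H_{u_i}\circ u_i$, the function $m_i$ represents the same preference as $u_i$. Moreover, for $t\in[0,d]$,
$$\{m_i\ge t\}\text{ is nonempty and compact, and }\lambda\{m_i\ge t\}\ge\lambda\{s\ge t\}. \tag{4}$$
In particular, for every continuous nondecreasing $W$,
$$\int_QW(m_i)\ge\int_QW(s),\qquad\text{and so}\qquad\int_Qm_i\ge d/2. \tag{5}$$

**Lemma 6.** *If continuous functions $f,g:Q\to\mathbb R$ represent the same preference on a dense set $D$, they do so on $Q$.*

*Proof.* Let $f(y)<f(z)$. By connectedness and density there are $y',z'\in D$ with $f(y)<f(y')<f(z')<f(z)$. Approximating $y$ and $z$ from $D$ gives $g(y)\le g(y')<g(z')\le g(z)$. The same argument applies with $f$ and $g$ exchanged. ∎

### A.7 Proof of Theorem 4

We use two published results.

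* Every hyperplane section of the unit cube in $\mathbb R^d$ has $(d-1)$-dimensional volume at most $\sqrt2$ (Ball, 1986).
* Given three distributions with support $[0,1]$ and decreasing densities, whose means have a sum in $[1,2]$, there are random variables with these distributions and constant sum. This is a case of the theorem on monotone densities in Wang and Wang (2016).

Let $p$ be the density of $(s(z)-d/2)/\sqrt d$ for uniform $z\in Q$. Ball's theorem gives $p\le\sqrt2$, which is also immediate for $d=1$. Write $G=G(u)$. Fix distinct individuals $i,j,l$, and give everyone else the zero bundle. Their money equivalents are nonnegative and may be dropped.

(a) For every $z\in Q$,
$$\max\{m_i(z),m_j(z)\}+m_l(\mathbf 1-z)\le d+G.$$
Integrating and using (5) gives $\int\max\{m_i,m_j\}\le d/2+G$. Hence
$$\int|m_i-m_j|=2\int\max\{m_i,m_j\}-\int m_i-\int m_j\le2G.$$
The function $F_d$ has Lipschitz constant at most $\sqrt{2/d}$. Since $2\sqrt2<3$, part (a) follows.

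(b) For $\kappa>0$, consider the density $e^{-\kappa(a-1/2)}/Z_\kappa$ on $a\in[0,1]$, where
$$Z_\kappa=\frac{\sinh(\kappa/2)}{\kappa/2}\le e^{\kappa^2/24}.$$
As $\kappa$ varies, its mean ranges over $(0,1/2)$. Set $\kappa_i=1/\sqrt d$, and choose $\kappa_j=\kappa_l$ so that the three means sum to one.

Apply the theorem of Wang and Wang independently to each good. This gives random bundles with $\xi_i+\xi_j+\xi_l=\mathbf 1$, where $\xi_h$ has density $w_h(s(z))$ and
$$w_h(t)=Z_{\kappa_h}^{-d}\,e^{-\kappa_h(t-d/2)}.$$
The primitive $W_h=-w_h/\kappa_h$ is increasing and concave. By the definition of $G$ and then by (5),
$$G\ge\sum_{h\in\{i,j,l\}}\int_Q(m_h-s)\,w_h(s)\ge\sum_{h\in\{i,j,l\}}\int_Q\Big[W_h(s)+w_h(s)(m_h-s)-W_h(m_h)\Big].$$
Each bracket is nonnegative by concavity, so we may keep only $h=i$. Put
$$a=e^{-(s-d/2)/\sqrt d},\qquad b=e^{-(m_i-d/2)/\sqrt d}.$$
The bracket equals $Z_{\kappa_i}^{-d}\sqrt d\,[\,b-a+a\log(a/b)\,]$. Since $\log(a/b)\ge2(1-\sqrt{b/a})$, we obtain
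$$G\ge e^{-1/24}\sqrt d\int_Q(\sqrt a-\sqrt b)^2. \tag{6}$$

We claim that $p(\sigma)\le\sqrt{2e}\,e^{-\sigma/2}$ for all $\sigma$. For $\sigma\le1$ this follows from $p\le\sqrt2$. The density $p$ is even and log-concave, hence nonincreasing on $[0,\infty)$. For $\sigma>1$, Hoeffding's inequality therefore gives
$$\frac\sigma2\,p(\sigma)\le\int_{\sigma/2}^\infty p\le e^{-\sigma^2/2},$$
so $p(\sigma)\le2e^{-\sigma/2}$. This proves the claim.

Integrating the claim between $(s-d/2)/\sqrt d$ and $(m_i-d/2)/\sqrt d$ gives
$$|R(u_i,z)-R(s,z)|=|F_d(m_i(z))-F_d(s(z))|\le2\sqrt{2e}\,|\sqrt a-\sqrt b|.$$
Part (b) now follows from (6), because $8e^{25/24}<23$. ∎

### A.8 Proof of Theorem 1

(a) By Lemma 5, a bundle has ranking zero exactly when it is a favorite. The stated condition is thus equivalent to $\mathcal F(u)=\{0\}$. The constant map shows that such a profile is an upper bound, and hence maximal. One such profile is $\bar u_i(z)=-\|z-\mathbf 1/N\|$. If $u$ is maximal, then $u\trianglerighteq\bar u$, which forces $\mathcal F(u)=\{0\}$.

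(b) Fix $t\in T$. By (4) and Theorem 2(b), the set
$$\{x\in X:m_i(x_i)\ge t_i\text{ for all }i\}$$
is nonempty and compact. Any allocation dominating one of its points also belongs to it. A maximizer of $\sum_i u_i(x_i)$ on this set is therefore Pareto efficient.

If an allocation $x$ has $\sum_i m_i(x_i)<d$, choose $t\in T$ with $t_i>m_i(x_i)$ for all $i$. The preceding paragraph shows that $x$ is dominated.

It remains to construct the onto map. Let
$$E(u)=\{(m_i(x_i))_i:x\in PE(u)\},$$
so that $E(\underline u)=T$. Define $\pi:E(u)\to T$ by $\pi(v)=d\,v/\sum_i v_i$. We have shown that $\pi(v)\le v$. The map $\pi$ is injective, since of two distinct points on a nonnegative ray one dominates the other.

Put $\psi(t)=\pi^{-1}(t)$ for $t\in\pi(E(u))$. For every other $t\in T$, let $\psi(t)$ be any element of $E(u)$ with $\psi(t)\ge t$. Then $\psi:T\to E(u)$ is onto and $\psi(t)\ge t$. Applying $1-F_d$ in each coordinate gives $u\trianglerighteq\underline u$.

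For (c) and (d), we first show that *$u$ is minimal if and only if $G(u)=0$*. If $u$ is minimal, then (b) gives both $u\trianglerighteq\underline u$ and $\underline u\trianglerighteq u$, so $G(u)=G(\underline u)=0$. If $G(u)=0$, then (b) gives $E(u)=T$. Then $u$ is a lower bound and hence minimal.

(c) If $G(u)=0$, Theorem 4(b) gives $m_i=s$ almost everywhere. Thus $u_i$ and $s$ represent the same preference on a dense set, and Lemma 6 applies. The converse is immediate.

(d) If $G(u)=0$, then $m_1(z)+m_2(\mathbf 1-z)\le d$ on $Q$. By (5), equality holds almost everywhere and $\int m_1=d/2$. Lemma 6 shows that $u_1(z)$ and $-u_2(\mathbf 1-z)$ represent the same preference. By (4), $m_1$ stochastically dominates $s$. Their means are equal, so their distributions coincide and the level sets of $m_1$ are null.

Conversely, the two conditions give $R(u_1,z)+R(u_2,\mathbf 1-z)=1$ for all $z$. Hence $m_1(z)+m_2(\mathbf 1-z)=d$, and $G(u)=0$. ∎

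### A.9 Proof of Theorem 3 and Remark 2

Continuity of $u_i^J$ follows from Lemma 5(i), the bound $|q_f(p)-q_g(p)|\le\sup|f-g|$, and the uniform continuity of $u_i$. For uniform $z_J$, the variable $F_k(s(z_J))$ is uniform on $[0,1]$. Thus $u_i^J$ and $u_i$ have the same distribution on every $J$-section, and hence on $Q$.

(a) By Lemma 5(ii), the set
$$\{a\in[0,1]^k:u_i(a,x_{i,-J})\ge u_i^J(x_i)\}$$
is nonempty and compact, with threshold at most $s(x_{i,J})$. These bounds sum to $k$. Theorem 2(b) in dimension $k$ gives $y$ with $u_i(y_i)\ge u_i^J(x_i)$ for all $i$. The ranking inequality follows because $u_i$ and $u_i^J$ have the same distribution.

(b) Let $u$ be strictly increasing. Its level sets are null by Fubini's theorem. So each $m_i$ is continuous and strictly increasing, with $m_i(0)=0$. For $t\in T$, define
$$\gamma_u(t)=\max\{\gamma:\text{some }x\in X\text{ has }m_i(x_i)\ge\gamma t_i\text{ for all }i\}.$$

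Any $x$ attaining this maximum has $m_i(x_i)=\gamma_u(t)t_i$ for all $i$. Indeed, if the inequality were strict for some $h$, then $x_h\ne0$. Sharing a small fraction of $x_h$ among the others would make all the inequalities strict, contradicting maximality.

The same conclusion applies to any allocation weakly dominating $x$, so $x$ is efficient. Each nonnegative ray contains at most one point of $E(u)$, and therefore
$$E(u)=\{\gamma_u(t)\,t:t\in T\}. \tag{7}$$

The profile $u^J$ is also strictly increasing. For goods in $J$, this follows from Lemma 5(i). Increasing a good outside $J$ raises the section of $u_i$ by at least a positive constant, by compactness, and so raises all its quantiles.

Thus (7) applies to both profiles, and (a) gives $\gamma_u\ge\gamma_{u^J}$. The map $\gamma_{u^J}(t)t\mapsto\gamma_u(t)t$ proves $u\trianglerighteq u^J$. If $J\subseteq K$, then $u_i$ and $u_i^J$ have the same distribution on every $K$-section. Hence $(u^J)^K=u^K$, and $u^J\trianglerighteq u^K$.

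For the last claim of Remark 2, it suffices by (7) to map
$$X_t=\{x\in X:s(x_i)=t_i\ \forall i\}\quad\text{onto}\quad Y_t=\{x\in X:m_i(x_i)=\gamma_u(t)t_i\ \forall i\}$$
for each $t\in T$, since $\gamma_u\ge1$. Both sets are nonempty. If $d=1$ or $t$ is a vertex of $T$, then $Y_t$ is a single point. Otherwise, two individuals with positive $t_i$ can trade two goods one for one, starting from the proportional allocation. Then $X_t$ has the cardinality of the continuum, and a surjection exists. ∎

### A.10 Proof of Corollary 1

List each individual's bundles from best to worst, breaking ties arbitrarily. Put
$$n_i=\min\big\{M,\ 1+\lfloor M(1-F_d(t_i))\rfloor\big\}.$$
Let $A_i$ be the union, over her first $n_i$ bundles $b$, of the open boxes
$$\prod_j\Big(\frac{b_j}{k_j+1},\frac{b_j+1}{k_j+1}\Big).$$
Its volume is $n_i/M$. Hence $c_d(A_i)\le t_i$, with strict inequality when $t_i>0$.

Theorem 2(a) gives $x_i\in A_i$ with $\sum_i x_i=\mathbf 1$. Let $b_i$ be the bundle whose box contains $x_i$. For each good $j$,
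$$\sum_i b_{ij}<(k_j+1)\sum_i x_{ij}=k_j+1.$$
The left side is an integer, so the allocation $(b_i)$ is feasible. By construction, $R^{\#}(P_i,b_i)\le n_i$. ∎
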